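# Sharp Bounds on Multiple Roots in Random Projections with Known Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given the norms of two vectors and $k$ Gaussian projections, the maximum likelihood estimate of their inner product solves a cubic equation. Li, Hastie and Church bounded the probability of multiple real roots by roughly $e^{-0.0085k}$. We show that the worst-case exponent is exactly $\ln 2-\frac12\approx0.193$. The worst-case exponent is the same when all inner products of $n\le 8k/9$ points are estimated jointly, provided their matrix of cosines has bounded condition number. For such data, multiple roots remain exponentially unlikely even at $k=n$. Some assumption on the data is needed: for even $n$ and $n\le k\le1.01n$, we construct clustered points whose likelihood has two local maxima with probability tending to one.

## 1 Introduction

A random projection replaces points $u_i\in\mathbb R^D$ by $v_i=R^{T}u_i/\sqrt k$, where $R\in\mathbb R^{D\times k}$ has independent $N(0,1)$ entries. Li, Hastie and Church [1] showed that storing the margins $m_i=\|u_i\|^2$ reduces the variance of inner product estimates. Their maximum likelihood estimator (MLE) of $a=u_1^Tu_2$ solves

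$$a^3-a^2v_1^Tv_2+a\left(m_1\|v_2\|^2+m_2\|v_1\|^2-m_1m_2\right)-m_1m_2v_1^Tv_2=0.\tag{1}$$

By Lemma 4 of [1], this equation has multiple real roots with probability at most $e^{-0.0085k}+e^{-0.0966k}$.

We ask how far that lemma can be improved, both in its exponent and in the number of points. For $n$ points, the likelihood that uses all margins together has $\binom n2$ unknowns. Its stationarity equations have $3, 15, 109, 1077, 13695$ complex solutions for $n=2,\dots,6$, and for $n=3$ all fifteen can be valid Gram matrices [3]. The known concavity argument [2] needs $k$ to exceed about $11.66n$, and it does not exclude distant roots.

### 1.1 Our Results

Let $c_*=\ln2-\frac12$.

- For any two nonparallel points, (1) has multiple real roots with probability at most $(k+4)e^{-c_*k}$.
- For $n\le 8k/9$ well-conditioned points, the joint likelihood has multiple roots with probability at most $e^{-c_*k+o(k)}$. Orthogonal points attain this exponent for every such $n\ge2$.
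- For well-conditioned points, the exponent is at least $\frac12(1-\ln2)\approx0.153$ whenever $k\ge n$. This is the whole range in which the projected Gram matrix is nonsingular.
- Without the conditioning assumption, uniqueness can fail with probability tending to one for $n\le k\le1.01n$ ($n$ even).

Thus, for well-conditioned data, passing from one unknown to order $k^2$ unknowns costs nothing in the worst-case exponent.

## 2 The Likelihood with Known Margins

Assume that $u_1,\dots,u_n$ are linearly independent and that $k\ge n$. Since the margins are known, we may scale them to one. Put $G_{ij}=u_i^Tu_j$ and $S_{ij}=v_i^Tv_j$. Then $G$ is a *correlation matrix*, meaning a positive definite matrix with unit diagonal, and $S\succ0$ almost surely.

Write $\ell(y)=y-\ln(1+y)$. The joint MLE minimizes

$$K(S,\Sigma)=\operatorname{tr}\ell\left(\Sigma^{-1/2}S\Sigma^{-1/2}-I\right)=\operatorname{tr}(\Sigma^{-1}S)-\ln\det(\Sigma^{-1}S)-n$$

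over correlation matrices $\Sigma$. The sublevel sets are compact, so a minimizer exists. A *root* is a stationary point of this problem, that is, a correlation matrix satisfying

$$S=\Sigma+\Sigma\operatorname{diag}(d)\Sigma\tag2$$

for some multiplier $d\in\mathbb R^n$. For $n=2$, the roots are the solutions of (1) in $(-1,1)$.

Suppose $\Sigma$ and $\Sigma'$ are roots. Let $\delta_i>-1$ be the eigenvalues of $\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}$. Let $y_i>-1$ be the diagonal entries of $Y=\Sigma^{-1/2}S\Sigma^{-1/2}-I$ in the corresponding eigenbasis. Up to a constant,

$$K(S,\Sigma+t(\Sigma'-\Sigma))=\sum_i\left[\ln(1+t\delta_i)+\frac{1+y_i}{1+t\delta_i}\right].$$

The derivative vanishes at $t=0$ and $t=1$, so

$$\sum_i y_i\delta_i=0,\qquad \sum_i\frac{y_i\delta_i}{(1+\delta_i)^2}=\sigma,\qquad\text{where }\sigma=\sum_i\frac{\delta_i^2}{(1+\delta_i)^2}.\tag3$$

Our basic tool is a dimension-free inequality, whose proof is in Appendix A.

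**Lemma 1.** *If $y_i,\delta_i>-1$, $\sum_i\ell(y_i)<2c_*$ and $\sum_i y_i\delta_i=0$, then*

$$\sum_i\frac{y_i\delta_i}{(1+\delta_i)^2}\le\sum_i\frac{\delta_i^2}{(1+\delta_i)^2}.$$

**Lemma 2.** *If $S\succ0$ and $K(S,\Gamma)<2c_*$ for some correlation matrix $\Gamma$, then there is exactly one root.*

*Proof.* Take $\Sigma$ in (3) to be a global minimizer. By convexity, $\sum\ell(y_i)\le\operatorname{tr}\ell(Y)<2c_*$. Lemma 1 therefore applies to $(1+t)y$ for small $t>0$. It gives $(1+t)\sigma\le\sigma$, so $\Sigma'=\Sigma$. ∎

Appendix B deduces the bound for a single pair.

**Theorem 1.** *For nonparallel $u_1,u_2$ and $k\ge2$, equation (1) has multiple real roots with probability at most $(k+4)e^{-c_*k}$.*

## 3 Estimating Many Inner Products Jointly

Lemma 2 does not settle the case where $n$ is comparable to $k$. For instance, $K(S,G)$ is then of order $n$. The following theorems, proved in Appendices C and D, cover that case.

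**Theorem 2.** *Fix $\kappa\ge1$. As $k\to\infty$, uniformly over $n$ and over correlation matrices $G$ with condition number at most $\kappa$,*

$$\Pr(\text{more than one root})\le\begin{cases}\exp\left(-c_*k+o(k)\right),&n\le 8k/9,\\[2pt] \exp\left(-\tfrac12(1-\ln2)k+o(k)\right),&n\le k.\end{cases}$$

**Theorem 3.** *For orthogonal points, uniformly over $2\le n\le k$, the likelihood has at least two local maxima with probability at least $\exp(-c_*k-o(k))$.*

The case $n=2$ of Theorem 3 shows that the exponent in Theorem 1 is optimal.

The proof of Theorem 2 separates two possible causes of a second root. The first is a small group of badly projected points, and it has exponent $c_*$. The second is the accumulation of many small errors, which we measure by

$$J(S,\Sigma)=\operatorname{tr}(\Sigma^{-1}S+S^{-1}\Sigma)-2n.$$

Arbitrarily distant roots are impossible when $\min_\Sigma J(S,\Sigma)$ stays below $4$. The small errors contribute only about $2n/k$ to this minimum, which leaves room even at $k=n$.

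## 4 Clustered Data

Theorem 2 is false if the assumption on $G$ is removed. The example, analyzed in Appendix E, consists of two tight clusters lying close to each other.

**Theorem 4.** *For every even $n$ and $n\le k\le1.01n$, there are $n$ linearly independent points whose likelihood has at least two local maxima with probability $1-o(1)$ as $n\to\infty$.*

## 5 Related Work

Small, Wang and Yang [4] survey multiple roots in estimation. Kang et al. [5] compare numerical methods for solving (1) and observe three real roots in simulations.

For Gaussian models with linear covariance constraints, Zwiernik, Uhler and Richards [2] use concavity of the log-likelihood on $\{\Sigma\prec2S\}$. Asymptotically, this region contains the true matrix when $k/n>6+4\sqrt2$, and it misses the true matrix below that ratio. Theorem 2 is restricted to known margins and well-conditioned data. In that setting it reaches $k/n=1$ and counts roots on the entire parameter space.

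Améndola and Zwiernik [3] determine which samples give three positive definite roots when $n=2$. They also propose minimizing $J$ as a convex alternative to the MLE. We use that minimizer as a reference point.

Two standard devices enter our proofs. One is the splitting of a vector into sparse and spread parts, as in [7]. The other is the method of Gaussian mixtures, as in [8]. The example in Theorem 4 reduces to seemingly unrelated regressions, whose likelihood Drton and Richardson [6] showed can be multimodal.

## 6 Conclusion

The multiple-root exponent of [1] can be raised from $0.0085$ to $\ln2-\frac12$, and no further. For well-conditioned data, this exponent survives joint estimation of up to $8k/9$ points. We have not determined the worst-case exponent for $8k/9<n\le k$, where it lies between $\frac12(1-\ln 2)$ and $c_*$. Nor have we determined the smallest ratio $k/n$ that suffices for arbitrary linearly independent data.

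## A Proof of Lemma 1

Let $g_i=(y_i\delta_i-\delta_i^2)/(1+\delta_i)^2$. We must show $\sum g_i\le0$. Indices with $y_i=0$ can be discarded. With $p_i=y_i\delta_i$,

$$g_i=\frac{p_i(y_i^2-p_i)}{(y_i+p_i)^2},\qquad\sum p_i=0.$$

On the range allowed by $\delta_i>-1$, $g_i$ increases in $p_i$ up to $p_i^*=y_i^2/(2+y_i)$ and then decreases. Lower every $p_i>p_i^*$ to $p_i^*$, then move negative $p_i$ toward zero until the sum is zero again. No $g_i$ decreases, so we may assume $p_i\le p_i^*$.

Put $q_i=y_i^2-p_i>0$ and $\omega_i=(1+y_i)^2/q_i-1$. Then

$$1+\omega_ip_i=\frac{(y_i+p_i)^2}{q_i}>0,\qquad g_i=\frac{p_i}{1+\omega_ip_i}.$$

If all $\omega_i\ge0$, then $g_i\le p_i$ and we are done. The case of one index is also trivial. Otherwise, say $\omega_1<0$. Since $q_1\omega_1=1+y_1(2+\delta_1)$, we have $y_1=-a$ with $0<a<1$. Set

$$b=\max\Big(0,\max_{i\ne1}(-y_i)\Big),\qquad T=\sum_{i\ne1}\frac{q_i}{(1+y_i)^2},\qquad w=2-a-b.$$

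Then

$$q_1+(1-b)^2T=a^2+\sum_{i\ne1}\left[p_i+\frac{(1-b)^2q_i}{(1+y_i)^2}\right].$$

If $y_i<0$, the bracket is at most $y_i^2\le2\ell(y_i)$. If $y_i>0$, the inequality $p_i\le p_i^*$ bounds it by $y_i^2/(1+y_i)\le2\ell(y_i)$. When $b>0$, use the bound $b^2$ for one index with $y_i=-b$. This gives

$$q_1+(1-b)^2T<a^2+b^2+2\left[2c_*-\ell(-a)-\ell(-b)\right].$$

Since $0<w\le2$,

$$2c_*-\ell(-a)-\ell(-b)=\ln\left(w^2-(a-b)^2\right)+1-w\le w-1-\tfrac14(a-b)^2.$$

Hence $q_1+(1-b)^2T<w^2/2$. By Cauchy–Schwarz,

$$1+\omega_1+\frac1T=\frac{(1-a)^2}{q_1}+\frac{(1-b)^2}{(1-b)^2T}\ge\frac{w^2}{q_1+(1-b)^2T}>2.$$

It follows that $T<1$, that $\omega_i>0$ for $i\ne1$, and that

$$\Omega:=\Big(\sum_{i\ne1}\omega_i^{-1}\Big)^{-1}\ge\frac1T-1>-\omega_1.$$

Apply Jensen's inequality to the concave function $x/(1+x)$ at the points $\omega_ip_i>-1$, $i\neq1$, with weights $\Omega/\omega_i$. It gives $1-\Omega p_1>0$ and

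$$\sum_i g_i\le\frac{p_1}{1+\omega_1p_1}-\frac{p_1}{1-\Omega p_1}=-\frac{(\Omega+\omega_1)p_1^2}{(1+\omega_1p_1)(1-\Omega p_1)}\le0.\qquad∎$$

## B Proof of Theorem 1

Normalize the margins, and let $\rho=G_{12}$ and $x_\pm=\|v_1\pm v_2\|^2/2$. The variables $X_\pm=x_\pm/(1\pm\rho)$ are independent copies of $\chi_k^2/k$. Equation (1) becomes

$$2a(a^2-1)=x_+(1-a)^2-x_-(1+a)^2.$$

Replacing both diagonal entries of $S$ by their average leaves this equation unchanged. The resulting matrix $\bar S$ has $K(\bar S,G)=\ell(X_+-1)+\ell(X_--1)$.

Suppose this sum is below $2c_*$. By Lemma 2, there is one solution in $(-1,1)$. The values $\pm1$ are almost surely not solutions. A solution $a>1$ would force $x_+\ge2a(a+1)/(a-1)>11$, hence $X_+>5$, contradicting $\ell(4)>2c_*$. The case $a<-1$ is symmetric, and repeated solutions have probability zero.

Chernoff's bound gives $\Pr(\frac k2\ell(X_\pm-1)\ge t)\le2e^{-t}$. So each of these two variables is stochastically dominated by $\ln2$ plus a standard exponential. Their sum is at least $c_*k$ with probability at most $4(1+c_*k)e^{-c_*k}\le(k+4)e^{-c_*k}$. ∎

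## C Proof of Theorem 2

Fix a small $\eta>0$. Constants and $o(1)$ terms may depend on $\kappa$ and $\eta$. Write $S=G^{1/2}ZZ^TG^{1/2}/k$, with $Z$ a standard Gaussian $n\times k$ matrix, and define

$$\nu_i=S_{ii}-1,\qquad H=G\circ G,\qquad A(d)=S^{1/2}\operatorname{diag}(d)S^{1/2},\qquad K_O=K(S_{OO},G_{OO}).$$

Here $\circ$ is the entrywise product. The eigenvalues of $G$ lie in $[1/\kappa,\kappa]$, and by the Schur product theorem so do those of $H$. Call an index set $O$ *small* if $|O|\le k^{1/4}$.

We will use a consequence of the Hoffman–Wielandt inequality. If $f$ is $C^2$ on a compact interval containing $0$, with $f'(0)=0$, then symmetric matrices with spectra in that interval satisfy

$$|\operatorname{tr}f(A)-\operatorname{tr}f(B)|\le C_f(\|A\|_F+\|B\|_F)\|A-B\|_F.\tag4$$

### C.1 Splitting a Vector

Let $L$ be the largest integer with $L^{3^L}\le k^{1/10}$, and put $\varepsilon=L^{-1/3}\to0$. For fixed $C$ and large $k$, every $d$ with $\|d\|_2\le C$ splits into parts with disjoint supports,

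$$d=d^s+d^f+d^r,\qquad O=\operatorname{supp}d^s\text{ small},\qquad(1+|O|)\|d^f\|_\infty\le\varepsilon,\qquad\|d^r\|_2\le\varepsilon.\tag5$$

To see this, let $\theta_j=L^{-3^j}$. For some $0\le j<L$, the coordinates with magnitude in $(\theta_{j+1},\theta_j]$ have squared norm at most $C^2/L$. They form $d^r$. The larger coordinates, at most $C^2/\theta_j^2$ in number, form $d^s$.

### C.2 Four Events

We will prove uniqueness when the following events all hold.

- **(E1)** $\|Z\|\le4\sqrt k$.
- **(E2)** $K_O\le2c_*-\eta$ for all small $O$.
- **(E3)** $\|A(d)\|_F\ge\sqrt{d^THd}-\varepsilon^{1/3}$ whenever $\|d\|_2\le1$ and $\|d\|_\infty\le\varepsilon$.
- **(E4)** $\frac72K_O+d^T\nu-\frac14d^THd\le4-\eta$ whenever $O$ is small and $(1+|O|)\|d\|_\infty\le\varepsilon$.

**Event (E1).** The bound $\Pr(\|Z\|>\sqrt n+\sqrt k+t)\le e^{-t^2/2}$ from [9] gives failure probability at most $e^{-2k}$.

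**Event (E2).** Let $s=|O|\le k^{1/4}$ and fix $0<\lambda<1$. Integrating the Wishart density and applying Stirling's formula to the multivariate gamma function $\Gamma_s$ gives

$$\mathbb E e^{\lambda kK_O/2}=\Big(\frac k{2e}\Big)^{\lambda ks/2}(1-\lambda)^{-(1-\lambda)ks/2}\,\frac{\Gamma_s((1-\lambda)k/2)}{\Gamma_s(k/2)}=e^{O(s^2\ln k)}=e^{o(k)}.\tag6$$

There are $e^{o(k)}$ small sets. Taking $\lambda$ near one, (E2) fails with probability at most $e^{-(c_*-\eta)k+o(k)}$.

**Event (E3).** Fix an admissible $d$, and consider

$$F(Z)=\|A(d)\|_F=\|Z^TG^{1/2}\operatorname{diag}(d)G^{1/2}Z\|_F/k.$$

On the convex set (E1), $F$ is $8\kappa\varepsilon/\sqrt k$-Lipschitz. Composing with the metric projection onto this set gives a function $\tilde F$ with the same Lipschitz constant everywhere.

Since $\mathbb E(S\circ S)=(1+1/k)H+\mathbf 1\mathbf 1^T/k$, we have $\mathbb EF^2\ge d^THd$. The fourth moment of $F$ is polynomially bounded, so truncation loses an exponentially small amount. Also $\operatorname{Var}\tilde F=O(1/k)$. Hence $\mathbb E\tilde F\ge\sqrt{d^THd}-O(k^{-1/2})$.

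By Gaussian concentration, $\tilde F<\mathbb E\tilde F-\sqrt\varepsilon$ has probability at most $\exp(-k/(128\kappa^2\varepsilon))$. Take a union bound over a $\sqrt\varepsilon$-net of the admissible vectors, of size at most $(3/\sqrt\varepsilon)^n$. On (E1), both sides of (E3) are $O(1)$-Lipschitz in $d$. Thus, for large $k$, the probability that (E1) holds and (E3) fails is at most $e^{-2k}$.

**Event (E4).** Define

$$\Psi(\nu)=\max_{\|d\|_\infty\le\varepsilon}\left(d^T\nu-\tfrac14d^THd\right).$$

Fix $0<\lambda<4/7$, and let $\xi\sim N(0,\frac\lambda{2k}H^{-1})$ be independent of $Z$. The symmetric set $\{\|\xi\|_\infty\le\varepsilon\}$ has probability at least $1/2$. Shift $\xi$ by $\lambda d/4$, where $d$ attains the maximum, and apply Jensen's inequality on this symmetric set. This yields

$$\mathbb E_\xi\left[e^{k\xi^T\nu}\mathbf 1\{\|\xi\|_\infty\le2\varepsilon\}\right]\ge\tfrac12e^{\lambda k\Psi(\nu)/4}.$$

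For fixed $\xi$ with $\|\xi\|_\infty\le2\varepsilon$, the matrix $B=G^{1/2}\operatorname{diag}(\xi)G^{1/2}$ has norm $o(1)$. Therefore

$$\mathbb E_Ze^{k\xi^T\nu}=\left(\det(I-2B)^{-1/2}e^{-\operatorname{tr}B}\right)^k\le e^{(1+o(1))k\xi^TH\xi}.$$

Since $k\xi^TH\xi$ is distributed as $\frac\lambda2\chi_n^2$, we obtain

$$\mathbb Ee^{\lambda k\Psi(\nu)/4}\le(1-\lambda)^{-n/2}e^{o(k)}.\tag7$$

Now fix a small $O$. The variable $K_O$ depends only on $\Pi Z$, where $\Pi$ projects onto the span of the columns of $G^{1/2}$ indexed by $O$. Resample $\Pi Z$ to get $Z'$, with corresponding vector $\nu'$. Then $\nu'$ is independent of $K_O$, and $ZZ^T-Z'Z'^T$ has rank at most $2|O|$. If both $Z$ and $Z'$ satisfy (E1), then $|d^T(\nu-\nu')|\le32\kappa\varepsilon$ for every $d$ in (E4).

In that case a violation at $O$ forces $\frac72K_O+\Psi(\nu')\ge4-2\eta$. Apply Markov's inequality, using (7) and (6) with parameter $7\lambda/4<1$, and sum over $O$. The probability that (E4) fails is at most

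$$\exp\left(-\lambda\left(1-\tfrac\eta2\right)k-\tfrac n2\ln(1-\lambda)+o(k)\right)+e^{-2k+o(k)}.$$

As $\eta\downarrow0$, the choice $\lambda=1/2$ gives exponent at least $\frac12(1-\ln2)$ for $n\le k$. For $n\le8k/9$, the choice $\lambda=5/9$ gives at least $\frac59-\frac49\ln\frac94>0.195>c_*$.

The theorem therefore follows once we show that (E1)–(E4) imply uniqueness for large $k$.

### C.3 Uniqueness on These Events

By (E2), the eigenvalues $x$ of $G_{OO}^{-1}S_{OO}$ lie in $[1/3,3]$. On this interval, $\frac72\ell(x-1)-(x-1)^2/x\ge0$. Indeed, this function is positive at $1/3$, vanishes at $1$, and has derivative $(x-1)(\frac52x-1)/x^2$. Thus

$$S_{OO}\succeq I/(3\kappa),\qquad J(S_{OO},G_{OO})\le\tfrac72K_O.\tag8$$

For a split (5), $A(d^s)$ has rank at most $|O|$, and $\|A(d^f)\|\le16\kappa\|d^f\|_\infty$. Let $A'$ be the compression of $A(d^f)$ to the kernel of $A(d^s)$. Then

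$$\|A'\|=o(1),\qquad\|A'-A(d^f)\|_F=o(1),\qquad\|A(d)-A(d^s)-A'\|_F=o(1).\tag9$$

**Step 1: $A(d)$ controls $d$.** For a unit vector $d$, (8), (9) and (E3) give

$$\|A(d)\|_F^2\ge\lambda_{\min}(S_{OO})^2\|d^s\|_2^2+(d^f)^THd^f-o(1).\tag{10}$$

Hence $\|A(d)\|_F\ge\|d\|_2/(4\kappa)$ for all $d$.

**Step 2: some correlation matrix $\Sigma_0$ has $J(S,\Sigma_0)\le4-\eta/2$.** Let $j(t)$ be the minimum of $J(S,\Sigma)$ over $\Sigma\succ0$ with $\Sigma_{ii}=S_{ii}-t\nu_i$. This function is finite and convex near $[0,1]$, and $j(0)=0$. If the claim fails, then $j(t)=4-\eta/2$ for some $t\in(0,1)$.

Let $\Sigma$ attain this minimum, and put $X=S^{1/2}\Sigma^{-1}S^{1/2}$. Stationarity says that $X^2=I+A(d)$ for some $d$. Since $J<4$, the spectrum of $X$ lies in $[1/6,6]$ and $\|X-I\|_F^2\le24$. Step 1 gives $\|d\|_2=O(1)$, so we may split $d$ as in (5).

Let $f(a)=(\sqrt{1+a}-1)^2$. We have

$$t\,d^T\nu=\operatorname{tr}\left[(X^2-I)(I-X^{-1})\right]=\operatorname{tr}f(A(d))+j(t).$$

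In particular $d^T\nu\ge0$. Using (4), (9), (E3) and $f(a)=a^2/4+O(|a|^3)$, we get

$$j(t)\le\left[(d^s)^T\nu-\operatorname{tr}f(A(d^s))\right]+\left[(d^f)^T\nu-\tfrac14(d^f)^THd^f\right]+o(1).$$

To bound the first bracket, put

$$X_O=\left(I+S_{OO}^{1/2}\operatorname{diag}(d^s)S_{OO}^{1/2}\right)^{1/2},\qquad\Gamma=S_{OO}^{-1/2}G_{OO}S_{OO}^{-1/2}.$$

The bracket equals $2\operatorname{tr}X_O-2|O|-\operatorname{tr}[(X_O^2-I)\Gamma]$. Since $2\operatorname{tr}X_O\le\operatorname{tr}(X_O\Gamma X_O)+\operatorname{tr}\Gamma^{-1}$, it is at most $J(S_{OO},G_{OO})$. Now (8) and (E4) give $j(t)\le4-\eta+o(1)$, a contradiction.

**Step 3: every root is comparable to $S$.** Let $\Sigma$ be a root with multiplier $d$, and put $X=S^{1/2}\Sigma^{-1}S^{1/2}$. By (2), $A(d)=X^2-X$. Let $x_i$ be the eigenvalues of $X$, and let $g_i$ be the diagonal entries of $S^{-1/2}\Sigma_0S^{-1/2}$ in its eigenbasis. Step 2 and convexity give

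$$\sum_i\frac{(g_i-1)^2}{4g_i}\le1-\frac\eta8,\qquad\frac16\le g_i\le6.$$

The matrices $\Sigma$ and $\Sigma_0$ have equal diagonals, so

$$0=\operatorname{tr}[\operatorname{diag}(d)(\Sigma_0-\Sigma)]=\sum_i(x_i-1)(g_ix_i-1)=\sum_i\left[g_i\Big(x_i-\frac{1+g_i}{2g_i}\Big)^2-\frac{(g_i-1)^2}{4g_i}\right].$$

This yields $\|X-I\|_F\le2\sqrt6$. It also yields $(1-x_i)(1-g_ix_i)\le1-\eta/8$ for each $i$, hence $x_i\ge\eta/56$. Together with Step 1,

$$S/6\preceq\Sigma\preceq(56/\eta)S,\qquad\|d\|_2=O(1).\tag{11}$$

**Step 4: two roots coincide.** Let $\Sigma,\Sigma'$ be roots, and split the multiplier of $\Sigma$ as in (5). Define

$$S'=\Sigma_{OO}+\Sigma_{OO}\operatorname{diag}(d^s)\Sigma_{OO}.$$

By (2), (5) and (11), $\|S'-S_{OO}\|_F=o(1)$. Thus $S'\succ0$, and (4) and (E2) give $K(S',G_{OO})\le2c_*-\eta/2$. The matrix $\Sigma_{OO}$ is a root for the data $S'$. By Lemma 2 it is the global minimizer for those data. Therefore $Y^s=\Sigma^{1/2}\operatorname{diag}(d^s)\Sigma^{1/2}$ satisfies

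$$\operatorname{tr}\ell(Y^s)=K(S',\Sigma_{OO})\le2c_*-\eta/2.$$

In (3), write $y=y^s+y'$ according to $Y=Y^s+(Y-Y^s)$. Since $\Sigma'-\Sigma$ has zero diagonal,

$$\sum y_i^s\delta_i=\sum y_i'\delta_i=0.$$

Moreover, $\|y'\|_\infty=o(1)$ and $\delta_i=O(1)$, by (5) and (11).

All $y_i^s$ lie in $[-2/3,2]$, where $\ell((1+t)y)\le(1+O(t))\ell(y)$ for small $t$. Lemma 1 thus applies to $(1+t)y^s$ for some $t>0$ depending only on $\eta$. Equation (3) gives

$$\sigma=\sum_i\frac{y_i^s\delta_i}{(1+\delta_i)^2}-\sum_i y_i'(2+\delta_i)\frac{\delta_i^2}{(1+\delta_i)^2}\le\Big(\frac1{1+t}+o(1)\Big)\sigma.$$

So $\sigma=0$ and $\Sigma'=\Sigma$. ∎

## D Proof of Theorem 3

Let $O=\{1,2\}$. Let $\Sigma_a$ be the $2\times2$ correlation matrix with off-diagonal entry $a$, and put $\phi(a)=K(S_{OO},\Sigma_a)$. Fix $0<t<1/2$. If $S_{OO}=tI$, then

$$\phi(a)=\ln(1-a^2)+\frac{2t}{1-a^2}+\text{const}.$$

This is smaller at $\pm a_*$, where $a_*=\sqrt{1-2t}$, than at $0$. A fixed gap persists on a small neighborhood of $tI$. By the Wishart density, $S_{OO}$ falls in that neighborhood with probability at least $e^{-k\ell(t-1)-o(k)}$.

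Condition on such $v_1,v_2$. Redefine $\nu_1=\nu_2=0$, and let $\Phi(a)$ be the minimum of $K(S,\Sigma)$ over correlation matrices with $\Sigma_{12}=a$. We claim that

$$\Phi(a)=\phi(a)+\tfrac12\|\nu\|_2^2+o(1)\quad\text{in probability},\qquad a\in\{0,\pm a_*\}.\tag{12}$$

Given (12), the minima over $\{\Sigma_{12}\ge0\}$ and $\{\Sigma_{12}\le0\}$ are distinct local minima. Letting $t\uparrow1/2$ proves the theorem.

**Typical behavior of the other points.** Let $P$ project onto $\{v_1,v_2\}^\perp$, and let $H'_{ij}=(v_i^TPv_j)^2$ for $i,j>2$. In probability,

$$\|S\|=O(1),\qquad\|\nu\|_2=O(1),\qquad\|\nu\|_\infty=o(1),\qquad\sum_{j>2}\|(I-P)v_j\|^4=o(1).$$

Hence $H'$ differs from the corresponding block of $S\circ S$ by $o(1)$ in operator norm. By (6), $K_{O'}=o(1)$ simultaneously for all small sets $O'$ avoiding $O$. So (10), applied to the points $j>2$, gives $H'\succeq(1-o(1))I$.

Given the lengths of these points, their squared cosines are pairwise independent, with mean $1/k$ and variance $O(k^{-2})$. Also $\sum_j\nu_j(1+\nu_j)=O(1)$ in probability. Therefore $\|A(\nu)\|_F^2$ and $\nu^TH'\nu$ both equal $\|\nu\|_2^2+o(1)$.

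**Upper bound in (12).** Choose $M_0\succ0$ on $\operatorname{span}(v_1,v_2)$ so that $(v_i^TM_0v_j)_{i,j\le2}=\Sigma_a$. Put

$$B(d)=\sum_{j>2}d_jPv_jv_j^TP,\qquad M=M_0\oplus(I-B(d)),\qquad\Sigma_{ij}=v_i^TMv_j.$$

The unit diagonal conditions read $H'd=\tilde\nu$, where $\|\tilde\nu-\nu\|_2=o(1)$. Their solution satisfies

$$\|B(d)-B(\nu)\|_F^2=\tilde\nu^TH'^{-1}\tilde\nu-2\nu^T\tilde\nu+\nu^TH'\nu\le o(1).$$

So $\|B(d)\|=o(1)$ and $\|B(d)\|_F^2=\|\nu\|_2^2+o(1)$. Since $K$ is twice a Gaussian relative entropy, it cannot increase under a linear map. Thus

$$K(S,\Sigma)\le K(I,M)=\phi(a)+\tfrac12\|\nu\|_2^2+o(1).$$

**Lower bound in (12).** Let $\Sigma$ attain $\Phi(a)$. Let $g_i$ be the eigenvalues of $S^{-1/2}\Sigma S^{-1/2}$, and let $\alpha_i=o(1)$ be the diagonal entries of $A(\nu)$ in its eigenbasis. By the upper bound, the $g_i$ lie in a fixed compact subset of $(0,\infty)$. The unit diagonal gives $\sum\alpha_i(g_i-1)=-\|\nu\|_2^2$, so

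$$\Phi(a)=\|\nu\|_2^2+\sum_i\left[\ell(1/g_i-1)+\alpha_i(g_i-1)\right].$$

By eigenvalue interlacing, two of the terms $\ell(1/g_i-1)$ sum to at least $\phi(a)$. The linear terms at those two indices are $o(1)$. Every other bracket is at least $-(1+o(1))\alpha_i^2/2$. Finally, $\sum\alpha_i^2\le\|\nu\|_2^2+o(1)$, which proves (12). ∎

## E Proof of Theorem 4

**The data.** Write $n=2q+2$. Take orthonormal vectors $o,z,w_1,\dots,w_{2q}$, and small $\eta,\zeta>0$ to be chosen later. The points are

$$y_\pm=o\pm\eta z,\qquad y_++\zeta w_j\ \ (j\le q),\qquad y_-+\zeta w_j\ \ (j>q).$$

Write a candidate Gram matrix as $(u_i^TMu_j)$. In these coordinates we minimize $\ln\det M+\operatorname{tr}(M^{-1}W)$, where $kW$ is a standard Wishart matrix. The margins impose

$$M_{oz}=0,\qquad M_{oo}+\eta^2M_{zz}=1+\eta^2,\qquad 2y_\pm^TMw_j+\zeta(M_{jj}-1)=0,$$

with the sign determined by the cluster of $j$. Put $\tau=\eta M_{zz}/M_{oo}$, and call the minimum of the objective at fixed $\tau$ the *profile*.

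For a fixed sample, the profile converges as $\zeta\to0$ to the profile of these constraints at $\zeta=0$. This holds because sublevel sets are compact and every matrix feasible at $\zeta=0$ is a limit of feasible matrices with the same $\tau$.

**Reduction to one variable.** Set $\zeta=0$. Let $T=\{o,z\}$, and let $U$ index the remaining coordinates. Define

$$\beta=M_{UT}M_{TT}^{-1},\quad\hat\beta=W_{UT}W_{TT}^{-1},\quad C=W_{UU}-\hat\beta W_{TT}\hat\beta^T,\quad E=(\hat\beta-\beta)W_{TT}^{1/2}.$$

Let $h_\pm$ be unit vectors along $W_{TT}^{-1/2}(1,\pm\tau)^T$. The constraints on the rows of $E$ are $E_jh_\pm=b_j$, where $b_j=\hat\beta_jW_{TT}^{1/2}h_\pm$. Given $W_{TT}$, the $b_j$ are independent $N(0,1/k)$ variables. They are independent of $kC$, which is Wishart with $k-2$ degrees of freedom.

Minimizing over the Schur complement of $M_{TT}$ shows that the profile is, up to a constant,

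$$\ln\det M_{TT}+\operatorname{tr}(M_{TT}^{-1}W_{TT})+\ln Q(\tau),\qquad Q(\tau)=\min_{E_jh_\pm=b_j}\det(I_2+E^TC^{-1}E).$$

As $\eta\to0$ at fixed $\tau$, we have $M_{oo}\to1$ and $\eta M_{zz}\to\tau$. So differences of profile values converge to differences of $\ln(\tau Q(\tau))$. Also $\tau Q(\tau)\to0$ as $\tau\to0$, because $\beta=0$ is always feasible.

It suffices to show that, with probability tending to one,

$$\tfrac1{10}Q(\tfrac1{10})>\tfrac13Q(\tfrac13).\tag{13}$$

On this event, for small $\eta$ and then small $\zeta$, the profile at $1/10$ exceeds a profile value on each side. The minima over $\{\tau\le1/10\}$ and $\{\tau\ge1/10\}$ are then distinct local minima. By Fatou's lemma, deterministic $\eta,\zeta$ depending on $n,k$ achieve this with a loss of at most $1/n$ in probability.

**The limit of $Q$.** Passing to a subsequence, assume $n/k\to1-\delta$, where $0\le\delta\le1/101$. Put $\alpha=(1-\delta)/2$.

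A positive definite $2\times2$ matrix $B$ satisfies $2\sqrt{\det B}=\min\operatorname{tr}(\Gamma^{-1}B)$, over $\Gamma\succ0$ with $\det\Gamma=1$. Solving the resulting least-squares problem in $E$ gives

$$2\sqrt{Q(\tau)}=\min_\Gamma\left[\operatorname{tr}\Gamma+b^T(\Lambda C_r\Lambda)^{-1}b\right].\tag{14}$$

Here $a_\pm=h_\pm^T\Gamma h_\pm$ and $r=h_+^T\Gamma h_-/\sqrt{a_+a_-}$. The matrix $\Lambda$ is $\sqrt{a_+}I_q\oplus\sqrt{a_-}I_q$, and $C_r$ is $C$ with its two off-diagonal blocks multiplied by $r$.

Let $\theta$ be the angle between $h_+$ and $h_-$, and put $s=\sqrt{1-r^2}$. Then $\tan(\theta/2)\to\tau$, and

$$\sqrt{a_+a_-}=\frac{\sin\theta}s,\qquad\operatorname{tr}\Gamma=\frac{a_++a_--2r\sqrt{a_+a_-}\cos\theta}{\sin^2\theta}.$$

We have $C_r\succeq(1-|r|)C_0$. Since $\alpha\le1/2$, the least eigenvalue of $C_0$ stays bounded away from zero with probability tending to one. Testing $\Gamma=I$ therefore restricts (14) to a fixed compact set, on which $|r|$ is bounded away from one. The objective is equicontinuous there, so its pointwise limit determines the limit of the minimum.

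The first diagonal block of $C_r^{-1}$ is $C_{11}^{-1/2}(I-r^2N)^{-1}C_{11}^{-1/2}$, where

$$N=C_{11}^{-1/2}C_{12}C_{22}^{-1}C_{21}C_{11}^{-1/2}.$$

The matrix $N$ is orthogonally invariant and independent of $C_{11}$. Its eigenvalues are the squared sample canonical correlations of two independent Gaussian blocks. By Wachter's theorem [10], their empirical law converges to the density

$$\frac{\sqrt{x(x_0-x)}}{2\pi\alpha x(1-x)}\quad\text{on }[0,x_0],\qquad x_0=4\alpha(1-\alpha).$$

Also $q^{-1}\operatorname{tr}C_{11}^{-1}\to1/(1-\alpha)$. Integrating $(1-r^2x)^{-1}$ against this density shows that $1/k$ times the trace of either diagonal block of $C_r^{-1}$ converges to

$$\psi(s)=\frac{1-\delta}{\delta+\sqrt{\delta^2+(1-\delta^2)s^2}}.$$

The Gaussian quadratic form in (14) has conditional variance $O(1/k)$, so it converges to $(a_+^{-1}+a_-^{-1})\psi(s)$. At fixed $r$, both limiting terms are minimized by $a_+=a_-$. Thus, with $\theta=2\arctan\tau$,

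$$\sqrt{Q(\tau)}\longrightarrow\min_{|r|<1}\left[\frac{1-r\cos\theta}{s\sin\theta}+\frac{s\psi(s)}{\sin\theta}\right]\quad\text{in probability}.\tag{15}$$

**Comparing the two values.** At $\tau=1/3$, take $r=\cos\theta$ and use $s\psi(s)\le1$. The limit in (15) is at most $8/3$, so the limit of $\tau Q(\tau)$ is at most $64/27$.

At $\tau=1/10$, we have $(1-\delta)(1+\tau^2)\ge1$ and $\delta\le\tau^2$. Also $\psi(s)\ge(1-\delta)/(s+2\delta)$. The bracket in (15) is therefore at least

$$\frac\tau s+\frac1{2\tau}\cdot\frac s{s+2\delta}\ge\frac1{2\tau}.$$

So the limit of $\tau Q(\tau)$ is at least $5/2>64/27$, which proves (13). ∎

## References

1. P. Li, T. J. Hastie, K. W. Church. Improving random projections using marginal information. *COLT*, 2006.
2. P. Zwiernik, C. Uhler, D. Richards. Maximum likelihood estimation for linear Gaussian covariance models. *J. Royal Statistical Society B* 79, 2017. arXiv:1408.5604.
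3. C. Améndola, P. Zwiernik. Likelihood geometry of correlation models. *Le Matematiche* 76, 2021. arXiv:2012.03903.
4. C. G. Small, J. Wang, Z. Yang. Eliminating multiple root problems in estimation. *Statistical Science* 15, 2000.
5. K. Kang, K. Wang, D. Zhang, R. Pratap, B. D. Verma, B. H. W. Wong. It's all in the (exponential) family: an equivalence between maximum likelihood estimation and control variates for sketching algorithms. arXiv:2601.22378, 2026.
6. M. Drton, T. S. Richardson. Multimodality of the likelihood in the bivariate seemingly unrelated regressions model. *Biometrika* 91, 2004.
7. M. Rudelson, R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Advances in Mathematics* 218, 2008.
8. V. H. de la Peña, M. J. Klass, T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability* 32, 2004.
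9. K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001, Theorem II.13.
10. K. W. Wachter. The limiting empirical measure of multiple discriminant ratios. *Annals of Statistics* 8, 1980.
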